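\documentclass[aps,reprint,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\side}{\operatorname{side}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\begin{document}

\title{The optimal time resolution for learning quasi-local Lindbladians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Every experiment has a shortest time for which a quantum device can be evolved before it is measured. We determine how short this time must be if the generator of a Markovian many-qubit evolution is to be learned. On a lattice of dimension $D\geq2$, with many-body terms that decay exponentially in their diameter, the largest minimum time that permits estimating a local rate to precision $\epsilon$ is $(\log\epsilon^{-1})^{-(D-1)+o(1)}$. Below this threshold, product states and nearly $\epsilon^{-2}$ samples suffice. Above it, every protocol needs a number of samples nearly exponential in the system size. The reason is that two different quasi-local Lindbladians on the infinite lattice can generate exactly the same channel at all times after an arbitrarily short delay. For interactions decaying as $\exp(-r^a)$, this happens if and only if $a<D$. We also show that algebraically decaying interactions require a time resolution polynomial in $\epsilon$, and that even for finite-range chains a minimum time $t_0$ can cost $\exp(\Omega(t_0^2))$ samples.
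\end{abstract}

\maketitle

\section{Introduction}

The couplings and decay rates of a Markovian quantum device are determined by derivatives of expectation values at time zero. Pulses and readout take time, so the data begin only at some $t_0>0$. How small $t_0$ must be is therefore a basic question for any method of characterization.

Finite differences need $t_0=\cO(\epsilon)$ to reach precision $\epsilon$~\cite{daSilva,Zubida}. Stilck Fran\c{c}a, Markovich, Dobrovitski, Werner and Borregaard~\cite{SMDWB} improved this exponentially by combining polynomial interpolation with Lieb-Robinson bounds. Their argument applies to the standard classes of quasi-local Lindbladians~\cite{Cubitt}, in which the strength of a term is bounded by a function of its diameter. For exponential decay in $D$ dimensions it requires $t_0$ of order $(\log\epsilon^{-1})^{-2(D+1)}$. For algebraic decay it requires a power of $\epsilon$.

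The dependence on $\epsilon$ has since been removed in important cases. Constant resolution suffices for local Hamiltonians~\cite{HKT,BLMT}, and sufficiently sparse Hamiltonians can be learned without any short evolutions~\cite{Shin}. Among recent algorithms for open systems~\cite{Ivashkov,Arad,Mobus,LTW}, that of Lewis, Tang and Wright~\cite{LTW} has constant resolution for exponential and algebraic tails, provided each term acts on a bounded number of qubits. In the other direction, Ivashkov \emph{et al.}~\cite{Ivashkov} proved that coarse resolution makes sparse Lindbladians exponentially hard to learn. Their instances have an interaction strength per site that diverges with the system size. These results leave open whether a quasi-local generator of bounded strength ever forces $t_0$ to shrink with $\epsilon$.

In this article we show that it does, and we find the optimal exponent for exponential decay. The obstruction is a failure of identifiability. We construct two quasi-local Lindbladians that give one qubit different precession rates and yet satisfy $e^{t\cL_+}=e^{t\cL_-}$ for every $t\geq t_0$. No choice of states, measurements or intermediate controls can then tell them apart. In particular, the inverse polylogarithmic resolution of Ref.~\cite{SMDWB} is necessary for exponentially decaying interactions in $D\geq2$.

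\section{Results}

We consider $n$ qubits on a cube of $\mathbb{Z}^D$ centered at the origin, and make two assumptions.
\begin{enumerate}
\item The generator is a time-independent sum $\cL=\sum_X\cL_X$ of Lindbladians supported on sets $X$, with
\begin{equation}\label{eq:class}
\sup_x\sum_{X\ni x}\|\cL_X\|_\diamond\,w(\side X)\leq1 .
\end{equation}
Here $\side X$ is the number of sites along an edge of the smallest cube containing $X$. The weight is $w(r)=\exp(r^a)$ or $w(r)=r^\alpha$.
\item A \emph{sample} is one application of $e^{t\cL}$ with $t\geq t_0$. A protocol may choose the times adaptively, keep a quantum memory, and apply arbitrary operations between samples.
\end{enumerate}
As in Ref.~\cite{SMDWB}, the quantities to be learned are the local rates $\tr[O\cL(\rho)]$, where $O$ is a Pauli observable on a few qubits and $\rho$ is a product state. Our lower bounds concern one such rate,
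\begin{equation}\label{eq:omega}
\omega(\cL)=\tr\!\left[Y_0\,\cL\!\left(\kb{+}{+}_0\otimes I/2^{n-1}\right)\right],
\end{equation}
the initial precession rate of the qubit at the origin. We call this qubit the probe.

\subsection{The optimal time resolution}

Let $t_*(\epsilon)$ be the supremum of those $t_0$ for which $\omega(\cL)$ can be estimated to error $\epsilon$, with probability $2/3$ and for every $\cL$ satisfying Eq.~\eqref{eq:class}, from a number of samples independent of $n$. Our main result is that, for $w(r)=\exp(r^a)$ and $\epsilon\to0$,
\begin{equation}\label{eq:main}
t_*(\epsilon)=
\begin{cases}
(\log\epsilon^{-1})^{-(D/a-1)+o(1)}, & 0<a<D,\\
\infty, & a\geq D.
\end{cases}
\end{equation}
For $a<D$ the two sides of the threshold behave very differently. Below it, $\cO(\epsilon^{-2-\nu})$ samples suffice for any fixed $\nu>0$. Above it, $\exp(\Omega(n/\log^4n))$ samples are necessary. For $w(r)=r^\alpha$ with $\alpha\geq D$ we obtain
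\begin{equation}\label{eq:mainalg}
\Omega(\epsilon)\leq t_*(\epsilon)\leq\epsilon^{D/(2\alpha+D)-o(1)} .
\end{equation}
Both equations follow from Theorems~\ref{thm:pair} and~\ref{thm:upper} in the Methods.

\subsection{Hiding a local rate}

All jump operators in our construction commute with $Z_0$. The coherence $\kb{0}{1}_0$ of the probe then evolves under a generator that need not preserve positivity, so different histories can cancel.

We build two such generators $A,A'$ on separate registers, together with nonzero quasi-local maps $W,W'$, for which
\begin{equation}\label{eq:kernel}
e^{tA}W=0,\qquad W'e^{tA'}=0\qquad(t\geq t_0/2).
\end{equation}
We then perturb $A+A'$ by a multiple of $W\otimes W'$, using an extra qubit to ensure that the perturbation acts at most once. If it acts early, its output has disappeared by time $t_0$. If it acts late, its input has already disappeared. It therefore changes the derivative at time zero and has no effect from $t_0$ onward.

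Equation~\eqref{eq:kernel} cannot hold in a finite system, where $e^{tA}$ is invertible. However, $V$ independently reset cells satisfy it up to an error $e^{-\Omega(Vt_0)}$. We cancel this error with a weak term on $2V$ cells, cancel the new error on $4V$ cells, and continue. A term on $V$ cells is allowed a strength of about $\exp(-V^{a/D})$. The iteration can thus begin once $Vt_0\gg V^{a/D}$, and this condition gives the exponent in Eq.~\eqref{eq:main}.

Passing a solution through a sequence of ever faster modes is an idea from counterexamples to unique continuation for partial differential equations~\cite{Plis,Meshkov}. Here the generator must be independent of time, and the added cells start in an arbitrary quantum state chosen by the experimenter. Our main tool is a delay line that works in this situation. It frees space by carrying out some of the future resets in advance, protects the whole state with an erasure code, and releases the state after an exactly known random delay. A stored state that is never released cancels itself, because it carries a random sign that the noise soon conceals.

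\section{An exactly solvable example}

The construction above needs terms on arbitrarily many qubits, although they are exponentially weak. A strictly local model shows that a related effect survives without them.

Take a fermion chain of length $2m$ with gain on its left half and loss on its right half, and let the probe switch the central hopping on or off. We use the hopping amplitudes of perfect state transfer~\cite{Christandl} and rates that grow linearly away from the center. The evolution between jumps is then a known solvable $\mathfrak{su}(2)$ model~\cite{Graefe,Quiroz}. Every coupling is bounded, but after a time of order $m$ the probe dephases at a rate of order $m$, for every initial state of the chain. This is a finite lattice counterpart of the divergent dephasing rate of an ideal point contact~\cite{Averin}.

Choosing $m$ proportional to $t_0$ hides a field on the probe up to an error $\exp(-\Omega(t_0^2))$. The precise statement is Theorem~\ref{thm:chain}.

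\section{Conclusion and Discussion}

The generator of a quasi-local Markovian evolution need not be determined by the evolution after a fixed delay, however short. For exponential tails in $D\geq2$, a delay $t_0$ leaves a worst-case uncertainty of $\exp(-t_0^{-1/(D-1)+o(1)})$ in a local rate. The constant resolution available for few-body generators~\cite{LTW} therefore cannot be extended to all generators with exponentially decaying interactions.

Our instances are engineered and are not translation invariant, so they constrain worst-case guarantees and say nothing about typical devices. Two quantitative questions remain open. The exponents in Eq.~\eqref{eq:mainalg} do not match, and we do not know whether the cost $\exp(\Omega(t_0^2))$ is optimal for finite-range chains.

\section{Methods}

We now state the results precisely. Constants may depend on $D$ and $w$.

\subsection{Indistinguishable generators}

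\begin{theorem}\label{thm:pair}
Let $w(r)=\exp(r^a)$ with $0<a<D$, or $w(r)=r^\alpha$ with $\alpha>0$. For every $t_0>0$ there are $\epsilon_0,c>0$ with the following property. On every sufficiently large cube there are Lindbladians $\cL_\pm$ satisfying Eq.~\eqref{eq:class} such that
\begin{align}
|\omega(\cL_+)-\omega(\cL_-)|&\geq\epsilon_0,\\
\sup_{t\geq t_0}\|e^{t\cL_+}-e^{t\cL_-}\|_\diamond&\leq e^{-cn/\log^4n}.\label{eq:close}
\end{align}
On $\mathbb{Z}^D$ there is such a pair with $e^{t\cL_+}=e^{t\cL_-}$ for all $t\geq t_0$. As $t_0\to0$ one can take, for the two weights respectively,
\begin{equation*}
\epsilon_0=\exp\!\big(-t_0^{-\frac{a}{D-a}-o(1)}\big),\qquad
\epsilon_0=t_0^{\,1+2\alpha/D+o(1)} .
\end{equation*}
\end{theorem}

An estimate of $\omega$ to error $\epsilon_0/3$ distinguishes the two generators. Replacing the samples one at a time changes the final state of any protocol by at most the bound in Eq.~\eqref{eq:close} per sample. Hence $\Omega(e^{cn/\log^4n})$ samples are needed. Solving for $t_0$ gives the upper bounds on $t_*$. The theorem is proved in Appendices~\ref{app:tools}--\ref{app:proof}.

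\subsection{Derivative estimation}

\begin{theorem}\label{thm:upper}
Let $\cL$ satisfy Eq.~\eqref{eq:class}, let $O$ be a Pauli observable of bounded weight, and let $\rho$ be a state. In each of the following cases, $\tr[O\cL(\rho)]$ can be estimated to error $\epsilon$ with probability $2/3$ by preparing $\rho$ and measuring $O$ at times $t\geq t_0$.
\begin{enumerate}
\item For $w(r)=\exp(r^a)$ with $a<D$ and any $\nu>0$: from $\cO(\epsilon^{-2-\nu})$ samples, with $t_0=c_\nu(\log\epsilon^{-1})^{-(D/a-1)}$.
\item For $w(r)=\exp(r^a)$ with $a\geq D$ and any $t_0$: from a number of samples independent of $n$.
\item For $w(r)=r^\alpha$ with $\alpha\geq D$: from $\cO(\epsilon^{-4})$ samples, with $t_0=c\epsilon$.
\end{enumerate}
\end{theorem}

The first case uses the interpolation method of Ref.~\cite{SMDWB} on a shorter time window, with a direct bound on derivatives in place of the Lieb-Robinson truncation. The proof is in Appendix~\ref{app:upper}.

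\subsection{Finite-range interactions}

\begin{theorem}\label{thm:chain}
For every $m\geq12$ there is a Lindbladian $\cL$ on a chain of $4m+1$ qubits with the following properties. Each term acts on at most four consecutive qubits, and the strength per site is bounded independently of $m$. The generators $\cL_\pm=\cL\mp i[Z_0,\cdot\,]$ satisfy
\begin{equation*}
\|e^{t\cL_+}-e^{t\cL_-}\|_\diamond\leq4e^{-2m^2}\qquad(t\geq16m).
\end{equation*}
\end{theorem}

Taking $m=\lfloor t_0/16\rfloor$ shows that learning $\omega$ to constant precision takes $\exp(\Omega(t_0^2))$ samples. The proof is in Appendix~\ref{app:chain}.

\onecolumngrid
\appendix

\section{Notation and two tools}\label{app:tools}

A \emph{map} is any linear map between matrix spaces. Its norm is the diamond norm, and it is extended by the identity to additional registers. If $\{\Phi_i\}$ is a quantum instrument and all $\|\Psi_i\|\leq1$, then $\|\sum_i\Psi_i\Phi_i\|\leq1$.

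A map that sends $\kb{b}{b'}_0\otimes\rho$ to $\kb{b}{b'}_0\otimes\cA_{bb'}(\rho)$ is called \emph{block preserving}. We call $\cA_{00},\cA_{11}$ its diagonal blocks and $\cA_{01}$ its coherence block. Any map can be placed in the coherence block of a Lindbladian.

\begin{lem}\label{lem:probe}
Let $\cA$ be a map on a set $X$ not containing the probe, with $\|\cA\|\leq\kappa$. There are two block preserving Lindbladians on $X\cup\{0\}$, of norm at most $2\kappa$, with equal diagonal blocks and with coherence blocks $\pm\cA-\kappa\,\id$.
\end{lem}

\begin{proof}
By the factorization characterization of the diamond norm~\cite{Watrous}, $\cA(\rho)=\kappa\tr_E(B_0\rho B_1^\dagger)$ for contractions $B_0,B_1$ from $X$ to $X\otimes E$. Let $\mathcal N_\pm$ be the channel whose Kraus operators are the components along $E$ of $\kb00\otimes B_0\pm\kb11\otimes B_1$, together with $\kb bb\otimes(I-B_b^\dagger B_b)^{1/2}$ for $b=0,1$. Take $\kappa(\mathcal N_\pm-\id)$.
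\end{proof}

We also use the following existence theorem for quantum codes.

\begin{lem}[Knill, Laflamme and Viola~\cite{KLV}]\label{lem:KLV}
Let $\mathfrak E$ be a $d$-dimensional space of operators on a Hilbert space of dimension $d_0$, closed under adjoints and containing the identity. There is a subspace of dimension at least $d_0/(d(d+1))$ whose projector $\Theta$ satisfies $\Theta E\Theta\propto\Theta$ for all $E\in\mathfrak E$.
\end{lem}

If $\mathfrak E$ contains all operators on a set of subsystems, this is the condition for exactly correcting the erasure of that set.

\section{A delay line}\label{app:delay}

A \emph{cell} consists of $\ell$ qubits and is \emph{blank} in the state $|0^\ell\rangle$. Let $R_u$ be the channel that resets cell $u$ to blank. In this appendix and the next, the system consists of $V$ cells and $f$ flag qubits. Half of the cells are called inner and half outer. We write $\bar R=V^{-1}\sum_uR_u$, so that $\bar R^k$ resets $k$ cells drawn uniformly with replacement.

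Let $V,\tau,\delta$ be powers of two with $\tau,\delta\leq2^{-10}$, and set
\begin{equation}\label{eq:param}
h=\delta\tau V,\qquad M=\delta h,\qquad r=M/128,\qquad s=\tau V/8 .
\end{equation}
Fix a multiple $N=Kr$ of $r$ and put $m=N+2h$. We assume that $M$ exceeds a sufficiently large absolute constant and that
\begin{equation}\label{eq:standing}
\ell\geq100\log_2(1/\tau),\qquad 1\leq f\leq s/4,\qquad \tau V+4h\leq N\leq2\tau V-2h .
\end{equation}

We will repeatedly draw cells uniformly and mark them. A draw is \emph{wasted} if it hits a marked cell while fewer than $2M$ cells are marked. Given the past, this has probability at most $2M/V$. Among at most $2\tau V$ draws, therefore,
\begin{equation}\label{eq:waste}
\Pr[\text{at least $h/2$ are wasted}]\leq\binom{2\tau V}{h/2}\Big(\frac{2M}{V}\Big)^{h/2}\leq(8e\tau\delta)^{h/2}\leq e^{-M}.
\end{equation}

\subsection{A sign that the noise conceals}

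We record a sign in a pattern of deliberate resets, in the manner of coset coding for the wiretap channel~\cite{Wyner}. Partition the cells into $2M$ groups of equal size, labeled by $(i,b)$ with $1\leq i\leq M$ and $b\in\{0,1\}$. Let $\bar R_{i,b}$ reset one uniformly random cell of group $(i,b)$. These channels commute, and their average is $\bar R$.

\begin{lem}\label{lem:sign}
There are a linear code $C\subset\mathbb F_2^M$ of distance at least $r$ and a vector $y_0\in\mathbb F_2^M$ such that
\begin{equation}
\cS=\frac1{|C|}\sum_{x\in C}(-1)^{y_0\cdot x}\prod_{i=1}^M\bar R_{i,x_i}
\end{equation}
satisfies $\|\cS\|\leq1$ and $\|\bar R^k\cS\|\leq e^{-M/2}$ for all $k\geq h$.
\end{lem}

\begin{proof}
Take a maximal linear code $C$ of distance at least $r$. The Hamming balls of radius $r-1$ around it cover $\mathbb F_2^M$, so $|C^\perp|\leq(eM/r)^r\leq e^{M/16}$. A fraction at most $e^{-M/8}$ of all vectors has weight below $M/4$. By a union bound there is a $y_0$ such that every vector of $y_0+C^\perp$ has weight at least $M/4$. Expanding the indicator of $C$ in characters gives
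\begin{equation}
\cS=\sum_{y\in y_0+C^\perp}S_y\big((\bar R_{i,b})_{i,b}\big),\qquad S_y(z)=\prod_{i=1}^M\frac{z_{i,0}+(-1)^{y_i}z_{i,1}}2 .
\end{equation}

Write $\bar z$ for the average of the $2M$ variables, and $|\cdot|_1$ for the sum of the absolute values of the coefficients of a power series. The series $e^{h(\bar z-1)}S_y(z)$ factorizes over $i$. A factor with $y_i=0$ has norm $1$. A factor with $y_i=1$ has norm $\delta\,\mathbb E|\xi-\xi'|\leq\sqrt\delta$, where $\xi,\xi'$ are independent Poisson variables of mean $h/(2M)=1/(2\delta)$. Hence $|e^{h(\bar z-1)}S_y|_1\leq\delta^{M/8}$.

Since $S_y$ is homogeneous, the part of this series of degree $M+h$ is $(e^{-h}h^h/h!)\,\bar z^hS_y$. The prefactor is at least $1/(3\sqrt h)$. It follows that
\begin{equation}
\|\bar R^h\cS\|\leq3\sqrt{M/\delta}\;e^{M/16}\,\delta^{M/8}\leq e^{-M/2},
\end{equation}
where we used $\delta\leq2^{-10}$. Further factors of $\bar R$ do not increase the norm.
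\end{proof}

\subsection{Storing and releasing a state}

Let $\cB$ be the channel that chooses a uniformly random set of $s$ outer cells and discards their contents. Its output, the \emph{message}, consists of the name of the set, the other cells and the flags. We attach to the message a counter with values $1,\dots,K$.

The message and counter fit into a code that uses only nonblank cell states and corrects the erasure of any $2M$ cells. To see this, apply Lemma~\ref{lem:KLV} with $d_0=(2^\ell-1)^V$ and $d\leq\binom V{2M}2^{4M\ell}$. The dimension required is at most $K\binom Vs2^{\ell(V-s)+f}$, so it suffices that
\begin{equation}
\ell s\geq\Big[\log_2\binom Vs+2\log_2\binom V{2M}\Big]+8M\ell+\big[f+\log_2K+1+2^{1-\ell}V\big].
\end{equation}
The first bracket is at most $3s\log_2(8e/\tau)$ and the second is at most $s$. By Eqs.~\eqref{eq:param} and~\eqref{eq:standing}, each of the three summands is at most $\ell s/4$.

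We define loading maps $\cF_c$ and unloading maps $\cG_c$ for $c=1,\dots,K$.
\begin{itemize}
\item $\cF_c$ encodes a message with counter value $c$, applies $\cS$, and prepares the flags in $|0\cdots01\rangle$.
\item $\cG_c$ projects the flags onto $|0\cdots01\rangle$ and measures which cells are blank. It keeps an outcome $T$ only if $|T|=M+r-1$ and, for some $x\in C$, the set $T$ meets every group $(i,x_i)$. It then multiplies by $(-1)^{y_0\cdot x}$, corrects the erasure of $T$, projects the counter onto $c$, and outputs the message.
\end{itemize}
The word $x$ is unique, since two such words would force $T$ to meet at least $M+r$ groups. When $\cG_c$ follows $\cF_c$, the two signs therefore cancel, and
\begin{equation}\label{eq:stage}
\cG_{c'}\bar R^k\cF_c=\mathbf 1_{c=c'}\,\pi_k\,\id .
\end{equation}
Here $\pi_k$ is the probability that $k$ draws add exactly $r-1$ cells to $M$ initially marked ones. Set
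\begin{equation}
\cE=\cF_1\cB,\qquad\cH=\sum_{c<K}\cF_{c+1}\cG_c,\qquad\cD=\cG_K .
\end{equation}
These maps store, refresh and release the message, and each has norm at most $1$. If $\Pi^*$ denotes conjugation by the projector onto the flag state $|0\cdots01\rangle$, then $\cE=\Pi^*\cE$, $\cH=\Pi^*\cH\Pi^*$ and $\cD=\cD\Pi^*$.

The delay is described by a Markov chain $(X_i)_{i\geq0}$ on $\{0,\dots,N\}$ with $X_0=0$. Put $d_k=M+(k\bmod r)$. From $k<N$ the chain stays with probability $d_k/V$ and otherwise moves to $k+1$. Let $\sigma$ be the time at which it is absorbed at $N$. Staying corresponds to a wasted draw, so Eq.~\eqref{eq:waste} gives $\Pr[\sigma>m]\leq e^{-M}$.

\begin{lem}[Delay line]\label{lem:delay}
Let $0<p\leq1/V$, $\mu=1-d_{r-1}/V$ and $\cT=\bar R+p\mu\cH$. Then
\begin{gather}
\mu\,\cD\cT^{i-1}\cE=p^{K-1}\Pr[\sigma=i]\,\cB\qquad(i\geq1),\label{eq:delay}\\
\|\cT^m\cE\|\leq2e^{-M/2},\qquad\|\cD\cT^m\|\leq2e^{-M/2}.\label{eq:expire}
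\end{gather}
\end{lem}

\begin{proof}
Expand powers of $\cT$ into words $\bar R^{k_g}\cH\cdots\cH\bar R^{k_0}$ with weights $(p\mu)^g$. In Eq.~\eqref{eq:delay} the counter forces $g=K-1$. By Eq.~\eqref{eq:stage}, the left side equals $p^{K-1}\cB$ times the sum of $\prod_c(\mu\pi_{k_c})$ over all $k_0,\dots,k_{K-1}$ with $\sum_c(k_c+1)=i$. Now $\mu\pi_k$ is the probability that the chain takes exactly $k+1$ steps to pass from one multiple of $r$ to the next. This proves Eq.~\eqref{eq:delay}.

The weights in $\cT^m$ sum to at most $(1+p)^m\leq2$. For Eq.~\eqref{eq:expire} it thus suffices to bound each word, composed with $\cE$ or $\cD$, by $e^{-M/2}$. Words with $g\geq K$ vanish because of the counter. In any other word, $g$ runs of $\bar R$ lie between a loading and an unloading map. Call the remaining run open. It is the last run in $\cT^m\cE$ and the first in $\cD\cT^m$.

Suppose the open run is shorter than $h$. The other runs then have total length greater than $N+h-g$. By Eq.~\eqref{eq:stage}, the norm is at most the probability that each of them marks exactly $r-1$ new cells. On this event more than $N+h-gr\geq h$ draws are wasted, and Eq.~\eqref{eq:waste} applies.

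Suppose the open run has length at least $h$. In $\cT^m\cE$ it directly follows $\cS$, and Lemma~\ref{lem:sign} applies. In $\cD\cT^m$ it directly precedes an unloading map, which gives zero if $2M$ or more cells have been reset. Every other sequence of draws wastes at least $h-2M\geq h/2$ of them, and Eq.~\eqref{eq:waste} applies again.
\end{proof}

\section{Expanding an evolution along the delay}\label{app:newton}

We need a form of the evolution whose dependence on time matches Eq.~\eqref{eq:delay}. Define the polynomials
\begin{equation}
q_k(z)=\prod_{i=0}^{k-1}\frac{Vz-d_i}{V-d_i}.
\end{equation}
They satisfy $zq_k=(d_k/V)q_k+(1-d_k/V)q_{k+1}$, which is the transition rule of the chain. Induction on the exponent gives the Newton expansion
\begin{equation}\label{eq:newton}
z^m=\sum_{k<N}\Pr[X_m=k]\,q_k(z)+\sum_{i=1}^m\Pr[\sigma=i]\,z^{m-i}q_N(z).
\end{equation}
The first sum has total probability at most $e^{-M}$. The next lemma will let us cancel the second sum with a weak term.

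\begin{lem}\label{lem:factor}
Let $P$ and $W$ be maps on the inner cells and flags, with $\|P\|\leq1+2/V$ and $\|W\|\leq2$. Let $Q=(P+\bar R_{\rm out})/2$, where $\bar R_{\rm out}$ resets a uniformly random outer cell. Put $m'=N/2-2h$.
\begin{enumerate}
\item We have $\|Q^k\|\leq2$ for $k\leq m$, and $\|q_k(Q)\|\leq2e^{10\tau M}$ for $k\leq N$.
\item If $\|P^{m'}W\|\leq e^{-M/8}$, there is a map $G$ from messages to the system with
\begin{equation}
\|G\|\leq e^{-M/9},\qquad\|q_N(Q)W-G\cB\|\leq e^{-M/2}.
\end{equation}
It is a real linear combination of maps $P^kW\Phi$ with $\Phi$ a channel.
\item The same holds with $WP^{m'}$, $Wq_N(Q)$ and $WP^k\Phi$ in place of $P^{m'}W$, $q_N(Q)W$ and $P^kW\Phi$.
\end{enumerate}
\end{lem}

\begin{proof}
Powers of $P$ and $Q$ with exponent at most $2\tau V$ have norm at most $e^{4\tau}\leq2$. The $i$th factor of $q_k(Q)$ is $(V+d_i)/(V-d_i)$ times a convex combination of $P$, $\bar R_{\rm out}$ and $-\id$. The first two each have weight $V/(2(V+d_i))\geq1/2-M/V$. The three maps commute, so
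\begin{equation}\label{eq:mixture}
q_N(Q)=\Lambda\,\mathbb E\big[\pm P^{\xi}\bar R_{\rm out}^{\xi'}\big],\qquad\Lambda=\prod_{i<N}\frac{V+d_i}{V-d_i}\leq e^{10\tau M},
\end{equation}
where each of $\xi,\xi'$ is a sum of $N$ independent Bernoulli variables. The same representation of $q_k(Q)$ proves the first claim.

Both $\xi$ and $\xi'$ have mean at least $N/2-2\tau M\geq m'+h$. By Hoeffding's inequality, each is smaller than $m'$ with probability at most $e^{-2h^2/N}\leq e^{-M}$.

Expand $\bar R_{\rm out}^{\xi'}$ according to the number $k$ of distinct cells drawn. Given $k$, it resets a uniformly random set of $k$ outer cells. For $k\geq s$ this channel equals $\Phi_k\cB$, where $\Phi_k$ puts blanks in the discarded cells and resets $k-s$ further random outer cells. If $\xi'\geq m'$, there are at least $4s$ draws. Then $k<s$ requires $3s$ repetitions among the first $4s$, which has probability at most $2^{4s}(2s/V)^{3s}\leq e^{-M}$. So $\Pr[k<s]\leq2e^{-M}$.

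Take $G=\Lambda\,\mathbb E[\pm\mathbf 1_{k\geq s}P^\xi W\Phi_k]$. Separating $\xi\geq m'$ from $\xi<m'$ gives
\begin{equation}
\|G\|\leq\Lambda(2e^{-M/8}+4e^{-M})\leq e^{-M/9},\qquad\|q_N(Q)W-G\cB\|\leq8\Lambda e^{-M}\leq e^{-M/2}.
\end{equation}
The third claim follows in the same way with $WP^\xi$ in place of $P^\xi W$.
\end{proof}

\section{Cancellation at all scales}\label{app:hierarchy}

\subsection{Choice of parameters}

Put $\beta=a/D$ if $w(r)=\exp(r^a)$. For the algebraic weight let $\beta\in(0,1)$ be arbitrary. In both cases a cube of volume $v$ has $\log w(v^{1/D})=\cO(v^\beta)$. Fix $\nu>0$ and let $\tau$ be a sufficiently small power of two. Let $V_0$ be the least power of two with
\begin{equation}\label{eq:V0}
V_0\geq\tau^{-1/(1-\beta)-\nu},
\end{equation}
and let $\ell$ be the least $D$th power of an integer with $\ell\geq100\log_2V_0$.

A register of level $j$ has $V_j=2^jV_0$ cells and flags numbered $0,\dots,j$. Its inner cells are those of level $j-1$. We use two registers. Tile $\mathbb Z^D$ by cubes of $\ell$ sites and order the tiles by distance from the origin. The first tile holds the probe and one more qubit, the \emph{switch}. Assign the following tiles, level by level, to the cells and flags of the two registers. Everything up to level $j$ then lies in a cube of volume $\Theta(\ell V_j)$ centered at the origin. Let $w_j$ be the weight of this cube, so that $\log w_j=\cO((\ell V_j)^\beta)$.

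For $j\geq1$ let $\delta_j$ be the largest power of two not exceeding $2^{-10}j^{-2}$. Define $h_j,M_j,r_j$ from $V_j,\tau,\delta_j$ by Eq.~\eqref{eq:param}, and set
\begin{equation}
m_0=\tau V_0,\qquad N_j=2m_{j-1}+4h_j,\qquad m_j=N_j+2h_j .
\end{equation}
Then $m_j=\tau V_j(1+6\sum_{i\leq j}\delta_i)$ lies in $[\tau V_j,2\tau V_j]$. The number $K_j=N_j/r_j$ is an integer, and $K_j\leq256/\delta_j^2$. Also $M_j=\Theta(\tau V_02^j/j^4)$, and $M_{j-1}\geq M_j/2$ for $j\geq2$. Since $\tau V_0\to\infty$ as $\tau\to0$, the assumptions of Appendix~\ref{app:delay} hold at all levels once $\tau$ is small.

The strengths of the weak terms are
\begin{equation}
p_0=\frac1{w_0},\qquad p_j=\exp\Big(-\frac{M_j}{9(K_j+1)}\Big)\quad(j\geq1).
\end{equation}
We have $\log(1/p_j)=\Omega(\tau V_j/j^8)$. By Eq.~\eqref{eq:V0}, the ratio of this quantity to $(\ell V_j)^\beta$ is $\Omega(\tau^{-\nu(1-\beta)}\ell^{-\beta}2^{j(1-\beta)}j^{-8})$. This tends to infinity as $\tau\to0$, uniformly in $j$, because $\beta<1$ and $\ell=\cO(\log\tau^{-1})$. For small $\tau$, therefore,
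\begin{equation}\label{eq:weak}
p_j\leq(V_jw_j)^{-3}\qquad(j\geq1).
\end{equation}

\subsection{The two families of generators}

\begin{prop}\label{prop:hierarchy}
There are Hermiticity preserving maps $U_j,W_j,U_j',W_j'$ on a register of level $j$, for all $j\geq0$, with the following properties. Put $P_j=\bar R+U_j/V_j$ and $P_j'=\bar R+U_j'/V_j$, where $\bar R$ averages over the $V_j$ cells.
\begin{enumerate}
\item $\|U_0\|\leq p_0$, $U_0'=0$, $\|W_0\|\leq3/2$ and $\|W_0'\|\leq1$. On the maximally mixed state $\varrho$ we have $\tr W_0(\varrho)=-p_0/V_0$ and $\tr W_0'(\varrho)\geq1/4$.
\item For $j\geq1$, the maps $U_j-U_{j-1}$ and $U_j'-U_{j-1}'$ have norm at most $2p_jV_j$. The maps $W_j-W_{j-1}$ and $W_j'-W_{j-1}'$ have norm at most $p_j$.
\item $P_0W_0=W_0'P_0'=0$. For $j\geq1$, both $\|P_j^{m_j}W_j\|$ and $\|W_j'(P_j')^{m_j}\|$ are at most $e^{-M_j/4}$.
\end{enumerate}
In particular, by Eq.~\eqref{eq:weak}, $\|U_j\|,\|U_j'\|\leq1$ and $\|W_j\|,\|W_j'\|\leq2$.
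\end{prop}

\begin{proof}
Let $\Pi_j$ be conjugation by the projector onto the states in which the flags $0,\dots,j$ are not all zero. Along with the stated properties we maintain
\begin{equation}\label{eq:invariant}
U_j=\Pi_jU_j\Pi_j,\qquad U_j'=\Pi_jU_j'\Pi_j,\qquad W_j=\Pi_jW_j,\qquad W_j'=W_j'\Pi_j .
\end{equation}

\emph{Level zero.} Let $\rho_b$ be the state with all $V_0$ cells blank. Let $\mathsf X$ be the product of Pauli $X$ over all their qubits, and put $\zeta=2^{-\ell V_0}\mathsf X$. Let $\Theta$ project onto the states with no blank cell and with the flag equal to $1$. Define
\begin{align}
U_0(\rho)&=p_0\tr[(\mathsf X\otimes\kb11)\rho]\;\rho_b\otimes\kb11,&U_0'&=0,\\
W_0(\rho)&=\tr[\rho]\,\Big(\zeta-\frac{p_0}{V_0}\rho_b\Big)\otimes\kb11,&W_0'(\rho)&=\Theta\rho\Theta .
\end{align}
We have $\bar R\zeta=0$, $\bar R\rho_b=\rho_b$, $\tr[\mathsf X\zeta]=1$ and $\tr[\mathsf X\rho_b]=0$. These give $P_0W_0=0$. A reset leaves a blank cell, so $W_0'P_0'=0$. Finally, $\tr W_0'(\varrho)=(1-2^{-\ell})^{V_0}/2\geq1/4$.

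For the inductive steps we use the delay line of level $j$ and drop the index $j$ from its parameters. Write $\Pi=\Pi_{j-1}$. The idempotents $\Pi$ and $\Pi^*$ commute with the resets, satisfy $\Pi\Pi^*=\Pi^*\Pi=0$, and are unchanged by composition with $\Pi_j$. By Eq.~\eqref{eq:invariant}, the terms of lower levels thus vanish on a stored state.

\emph{The step for $W$.} Apply Lemma~\ref{lem:factor} with $P=P_{j-1}$ and $W=W_{j-1}$. Here $m'=m_{j-1}$, and the hypothesis holds by induction. The resulting map satisfies $G=\Pi G$ and $\|p^{-K}G\|\leq p$. Define $U_j$ and $W_j$ by
\begin{equation}
P_j=Q+p\mu\cH+\mu p^{-K}G\cD,\qquad W_j=W_{j-1}-p\cE .
\end{equation}
Since $Q=\bar R+U_{j-1}/V$, property 2 and Eq.~\eqref{eq:invariant} follow. Moreover $Q$ commutes with $\Pi$, and
\begin{equation}
P_j\Pi=Q\Pi,\qquad P_j\Pi^*=\cT\Pi^*+\mu p^{-K}G\cD .
\end{equation}
A stored state therefore evolves under $\cT$ until it is released, and under $Q$ afterwards. Summing over the step of release and using Eq.~\eqref{eq:delay},
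\begin{equation}
P_j^mW_j=Q^mW_{j-1}-\sum_{i=1}^m\Pr[\sigma=i]\,Q^{m-i}G\cB-p\cT^m\cE .
\end{equation}
Inserting Eq.~\eqref{eq:newton} for $Q^m$ turns the right side into
\begin{equation}
\sum_{k<N}\Pr[X_m=k]\,q_k(Q)W_{j-1}+\sum_{i=1}^m\Pr[\sigma=i]\,Q^{m-i}\big(q_N(Q)W_{j-1}-G\cB\big)-p\cT^m\cE .
\end{equation}
By Lemmas~\ref{lem:delay} and~\ref{lem:factor}, its norm is at most
\begin{equation}\label{eq:three}
4e^{10\tau M-M}+2e^{-M/2}+2pe^{-M/2}\leq e^{-M/4}.
\end{equation}

\emph{The step for $W'$.} Apply the third part of Lemma~\ref{lem:factor} with $P=P_{j-1}'$ and $W=W_{j-1}'$, and let $Q,G$ now denote the maps obtained from these. This time the generator stores the state and $W_j'$ releases it:
\begin{equation}
P_j'=Q+p\mu\cH+p\mu\cE\Pi,\qquad W_j'=W_{j-1}'-p^{-K}G\cD .
\end{equation}
Property 2 and Eq.~\eqref{eq:invariant} hold as before. We have $\Pi P_j'=Q\Pi$ and $\Pi^*P_j'=\cT\Pi^*+p\mu\cE\Pi$. Summing over the step of storage and using Eq.~\eqref{eq:delay},
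\begin{equation}
W_j'(P_j')^m=\Big(W_{j-1}'Q^m-\sum_{i=1}^m\Pr[\sigma=i]\,G\cB\,Q^{m-i}\Big)\Pi-p^{-K}G\cD\cT^m .
\end{equation}
Equation~\eqref{eq:newton}, the bound on $W_{j-1}'q_N(Q)-G\cB$, and the second inequality of Eq.~\eqref{eq:expire} give the same estimate~\eqref{eq:three}.
\end{proof}

\section{Proof of Theorem~\ref{thm:pair}}\label{app:proof}

A pair that works for one value of $t_0$ works for all larger values, so we may assume $t_0$ is small. Choose the power of two $\tau$ in $(t_0^{1+\nu}/2,\,t_0^{1+\nu}]$, and let $J$ be the highest level that fits in the given cube. For fixed $t_0$ we have $V_J=\Theta(n)$ and $M_J=\Theta(n/\log^4n)$. Put $\eta=e^{-M_J/4}$.

\emph{The generators.} Let the unprimed maps act on the first register and the primed maps on the second. Define
\begin{equation}
A=V_J(P_J-\id)=\sum_u(R_u-\id)+U_J,\qquad A'=V_J(P_J'-\id),\qquad\Delta_j=p_0\,W_j\otimes W_j'\otimes F,
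\end{equation}
where $F(\rho)=\kb10\rho\kb01$ acts on the switch. Note that $F^2=0$. Let $\cL_\pm$ be $\gamma$ times the sum of the following Lindbladians:
\begin{itemize}
\item the resets $R_u-\id$ of all cells up to level $J$;
\item for $0\leq j\leq J$, the terms that Lemma~\ref{lem:probe} assigns to $U_j-U_{j-1}$, to $U_j'-U_{j-1}'$ and to $\pm i(\Delta_j-\Delta_{j-1})$, where $\kappa$ is the norm of the map and maps with index $-1$ are zero;
\item the dephasing term $\frac32(Z_0\cdot Z_0-\id)$.
\end{itemize}
The terms in the second item have norm $\cO(p_0)$ for $j=0$ and $\cO(p_jV_j)$ for $j\geq1$. By Eq.~\eqref{eq:weak}, their norms multiplied by $w_j$ have a bounded sum. Each qubit lies in at most one cell. Hence Eq.~\eqref{eq:class} holds with $\gamma=c_0/w(\ell^{1/D})$ for a constant $c_0>0$. Since $\ell=\cO(\log\tau^{-1})$ and $\beta<1$, we have $\gamma=\tau^{o(1)}$. Thus $\gamma t_0\geq8\tau$ for small $t_0$.

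The two generators are block preserving and have equal diagonal blocks. Their coherence blocks are
\begin{equation}\label{eq:blocks}
\gamma\,(A+A'\pm i\Delta_J-\kappa\,\id)
\end{equation}
with a common scalar $\kappa\geq3$.

\emph{The evolutions agree after $t_0$.} The map $e^{4\tau A}$ is the average of $P_J^k$ over a Poisson variable $k$ of mean $4\tau V_J$. Since $m_J\leq2\tau V_J$, the event $k<m_J$ has probability at most $e^{-\tau V_J/2}$. Using $\|P_J\|\leq1+1/V_J$ and Proposition~\ref{prop:hierarchy}, we get $\|e^{4\tau A}W_J\|\leq e^{4\tau}\eta+4e^{-\tau V_J/2}\leq2\eta$. The same argument applies to the primed maps. Also $\|e^{uA}\|,\|e^{uA'}\|\leq e^u$, so
\begin{equation}\label{eq:cont}
\|e^{uA}W_J\|\leq2e^u\eta,\qquad\|W_J'e^{uA'}\|\leq2e^u\eta\qquad(u\geq4\tau).
\end{equation}
Neither $A$ nor $A'$ acts on the switch, so the Dyson series in $\Delta_J$ stops at first order:
\begin{equation}
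e^{u(A+A'+i\Delta_J)}-e^{u(A+A'-i\Delta_J)}=2ip_0\int_0^u\big(e^{(u-v)A}W_Je^{vA}\big)\otimes\big(e^{(u-v)A'}W_J'e^{vA'}\big)\otimes F\;dv .
\end{equation}
Let $u=\gamma t\geq8\tau$. For every $v$, at least one of $u-v$ and $v$ is at least $4\tau$. By Eq.~\eqref{eq:cont} the integrand has norm at most $4e^{2u}\eta$. Restoring the factor $e^{-\kappa u}$ and counting both off-diagonal blocks gives
\begin{equation}
\|e^{t\cL_+}-e^{t\cL_-}\|\leq16p_0\,ue^{-u}\eta\leq\eta\qquad(t\geq t_0),
\end{equation}
which is Eq.~\eqref{eq:close}.

\emph{The rates differ.} A block preserving Lindbladian with coherence block $\cA$ has $\omega=-\operatorname{Im}\tr\cA(\varrho)$. Proposition~\ref{prop:hierarchy} and Eq.~\eqref{eq:weak} give $|\tr W_J(\varrho)|\geq p_0/(2V_0)$ and $\tr W_J'(\varrho)\geq1/5$, and both numbers are real. With $\tr F(\varrho)=1/2$, Eq.~\eqref{eq:blocks} yields
\begin{equation}
|\omega(\cL_+)-\omega(\cL_-)|=2\gamma\,|\tr\Delta_J(\varrho)|\geq\frac{\gamma}{10V_0w_0^2}=:\epsilon_0 .
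\end{equation}
For the exponential weight, $\log(1/\epsilon_0)=\cO((\ell V_0)^\beta)$. Since $\nu$ is arbitrary and $\beta/(1-\beta)=a/(D-a)$, Eq.~\eqref{eq:V0} gives the stated value. For the algebraic weight, $\epsilon_0=V_0^{-1-2\alpha/D-o(1)}$, and we take both $\beta$ and $\nu$ arbitrarily small.

\emph{The infinite lattice.} Now keep the terms of all levels. The resets generate a product semigroup on the algebra of quasi-local observables, and the other terms have summable norms. The full dynamics is thus a bounded perturbation of the product semigroup. At each time it is the norm limit, as $J\to\infty$, of the dynamics above tensored with the resets of the remaining cells. Since $\eta\to0$ while $\epsilon_0$ does not depend on $J$, the two limits agree for all $t\geq t_0$ and their rates differ by at least $\epsilon_0$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

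Let $f(t)=\tr[Oe^{t\cL}(\rho)]$ and let $y$ be the weight of $O$. We want $f'(0)$. Because $e^{t\cL}$ is a channel, $|f^{(k)}(t)|\leq\|(\cL^\dagger)^kO\|$ for all $t\geq0$. We bound the right side by the usual counting of connected sequences~\cite{BR}.

Take $w(r)=\exp(r^a)$ and $\beta=\min(1,a/D)$. Equation~\eqref{eq:class} implies $\sum_{X\cap Y\neq\emptyset}\|\cL_X\|e^{|X|^\beta}\leq|Y|$ for every set $Y$. A product $\cL_{X_k}^\dagger\cdots\cL_{X_1}^\dagger O$ vanishes unless each $X_i$ meets the union $Y_i$ of the support of $O$ and the earlier sets. Summing over $X_k$, then $X_{k-1}$, and so on, we find
\begin{equation}
\sum_{X_1,\dots,X_k}\prod_{i=1}^k\frac{\|\cL_{X_i}\|e^{|X_i|^\beta}}{|Y_i|}\leq1,
\end{equation}
where the sum is over such sequences. If $v=\sum_i|X_i|$, then $|Y_i|\leq y+v$ and $\sum_i|X_i|^\beta\geq v^\beta$. Therefore
\begin{equation}\label{eq:gevrey}
|f^{(k)}(t)|\leq\sup_{v\geq0}\,(y+v)^ke^{-v^\beta}\leq(Ck^{1/\beta})^k
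\end{equation}
for a constant $C$ that depends only on $y$ and $\beta$.

\emph{Case 1.} We may assume $\nu<1$ and $\epsilon$ small. Let $d=\lceil2\log\epsilon^{-1}\rceil$ and $T=(d+1)^{1-1/\beta}/(e^2C)$. By Eq.~\eqref{eq:gevrey}, the Taylor polynomial of degree $d$ at zero approximates $f$ on $[0,T]$ to within $e^{-d}\leq\epsilon^2$. Put $t_0=T/B$ for a large constant $B$. Measure $f$ at the $d+1$ Chebyshev nodes of $[t_0,T]$, and return the derivative at zero of the interpolating polynomial.

We use two standard facts~\cite{Trefethen}. The Lebesgue constant of these nodes is $\cO(\log d)$. A polynomial of degree $d$ bounded by $1$ on $[-1,1]$ is bounded by $|z+\sqrt{z^2-1}|^d$ at a complex point $z$, for the branch of larger modulus. Rescaling $[t_0,T]$ to $[-1,1]$ sends the disk $|t|\leq t_0$ to within $\cO(1/B)$ of $-1$. By Cauchy's estimate on this disk, errors at the nodes are amplified by at most $\cO(t_0^{-1}\log d)\,e^{\cO(d/\sqrt B)}$. This is at most $\epsilon^{-\nu/3}$ when $B$ is large enough in terms of $\nu$. It thus suffices to measure each value to precision $\epsilon^{1+\nu/3}/2$, which takes $\cO(\epsilon^{-2-\nu})$ samples in total.

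\emph{Case 2.} Here $\beta=1$. The functions on $[0,\infty)$ that are bounded by $1$ and obey Eq.~\eqref{eq:gevrey} are real analytic. They form a compact set for locally uniform convergence of all derivatives. Enumerate the rational times after $t_0$. We claim that for some $k$, any two functions of the set that agree to within $1/k$ at the first $k$ times have derivatives at zero within $\epsilon$ of each other. Otherwise a subsequence of counterexamples would converge to two distinct analytic functions that agree on $[t_0,\infty)$. So it suffices to measure these $k$ values to precision $1/(2k)$ and return the derivative of any consistent function in the set.

Equation~\eqref{eq:gevrey} is uniform in the volume and also holds on the infinite lattice. By analyticity, a pair as in Theorem~\ref{thm:pair} cannot exist for $a\geq D$.

\emph{Case 3.} Now $w(\side X)\geq|X|$, and the same expansion gives $|f''|\leq y(y+1)$. The difference quotient between $t_0$ and $2t_0$ has bias $\cO(t_0)$. Take $t_0=c\epsilon$ and measure both values to precision $\cO(\epsilon^2)$. \qed

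\section{Proof of Theorem~\ref{thm:chain}}\label{app:chain}

Take fermion modes $c_x$ with $x=-m+\frac12,\dots,m-\frac12$. Next to each place an auxiliary mode $b_x$, and write $\chi_x=b_x+b_x^\dagger$. Let $J_1,J_2,J_3$ be the second quantizations, in the modes $c_x$, of the spin matrices of spin $m-\frac12$. They obey the $\mathfrak{su}(2)$ relations, each has norm $m^2/2$, and $J_3=\sum_xx\,c_x^\dagger c_x$.

The Hamiltonian $H_1=2J_1/m$ is a nearest-neighbor hopping with amplitudes at most $1$. Let $H_0$ be $H_1$ without its central bond. We define $\cL$ by the Hamiltonian $H_0+\kb11_0\otimes(H_1-H_0)$ and the jump operators
\begin{equation}
L_x=\sqrt{2|x|/m}\;c_x\chi_x\quad(x>0),\qquad L_x=\sqrt{2|x|/m}\;c_x^\dagger\chi_x\quad(x<0).
\end{equation}
All these operators are even. After a Jordan-Wigner transformation, with the probe inserted at the center, each term has bounded norm and acts on at most four consecutive qubits.

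The block $\kb10_0$ evolves under
\begin{equation}
\cA(\rho)=-K_1\rho-\rho K_0^\dagger+\sum_xL_x\rho L_x^\dagger,\qquad K_b=iH_b+\frac12\sum_xL_x^\dagger L_x=iH_b+\frac m2+\frac{J_3}m .
\end{equation}
Expand $e^{t\cA}$ in the number of jumps. Each term multiplies $\rho$ by one operator on the left and one on the right.

On the right, $e^{-uK_0}$ is a contraction. It conserves the number of particles with $x>0$ plus the number of holes with $x<0$, and every jump lowers this number by one. Terms with more than $2m$ jumps therefore vanish.

On the left, conjugate by $S=e^{\theta J_2}$ with $\tanh\theta=-1/2$, so that $e^{|\theta|}=\sqrt3$. The commutation relations give $S(J_3+2iJ_1)S^{-1}=i\sqrt3J_1$. Also, $Sc_xS^{-1}$ is a linear combination of annihilation operators whose coefficient vector has length at most $e^{|\theta|m}$, and likewise for $c_x^\dagger$. Hence
\begin{equation}
\|Se^{-uK_1}S^{-1}\|=e^{-mu/2},\qquad\|SL_xS^{-1}\|\leq3^{m/2}\sqrt{2|x|/m},\qquad\|S\|\,\|S^{-1}\|=3^{m^2/2}.
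\end{equation}
Since $\sum_x2|x|/m=2m$, these bounds give
\begin{equation}
\|e^{t\cA}\|\leq3^{m^2/2}e^{-mt/2}\sum_{k=0}^{2m}\frac{(2mt\,3^{m/2})^k}{k!}\leq3^{3m^2/2}\,8^{2m}\,e^{-mt/4}.
\end{equation}
For $t\geq16m$ and $m\geq12$ this is at most $e^{-2m^2}$. The field on the probe leaves the diagonal blocks unchanged and multiplies each of the two off-diagonal blocks by a phase. Thus $\|e^{t\cL_+}-e^{t\cL_-}\|\leq4e^{-2m^2}$. \qed

\end{document}
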